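\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bomega}{\boldsymbol{\omega}}

\title{A Simple Analysis of Leverage SHAP via Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shapley values are a standard way to explain a model's prediction, but with $n$ features they depend on $2^n$ model evaluations. Musco and Witter showed that their Leverage SHAP algorithm needs only $O(n\log(n/\delta)+n/(\epsilon\delta))$ evaluations to solve the Shapley regression problem within a factor $1+\epsilon$, with probability $1-\delta$. Their proof rests on the matrix Bernstein inequality. We give a short, self-contained proof of the same theorem, for the same algorithm and with explicit constants. The main idea is to run the randomized Kaczmarz iteration on the sampled rows, purely as a tool of analysis. The iteration is unaffected by whether a row was sampled until it first tries to use that row. It therefore contracts almost as fast as it would on the full problem, which is possible only if the sample has no small singular value. The proof uses no trace inequality, no net, and no tail bound other than Markov's inequality.
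\end{abstract}

\section{Introduction}

When a model's predictions inform important decisions, its users want to know which features were responsible. A common answer treats the $n$ features as players in a cooperative game \citep{shapley,lundberg}. A \emph{value function} $v:2^{[n]}\to\R$ records the prediction made from each subset of features, and player $i$ is credited with the Shapley value
\begin{equation}\label{eq:shapley}
\phi_i(v)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\frac{v(S\cup\{i\})-v(S)}{\binom{n-1}{|S|}}.
\end{equation}
Each evaluation of $v$ calls the model, so the goal is to estimate $\bphi=\bphi(v)\in\R^n$ from few evaluations.

\subsection{Efficient Shapley Value Computation}

Write $\bx(S)=\sum_{i\in S}x_i$, and call $\bx\in\R^n$ \emph{efficient} if $\bx([n])=v([n])-v(\emptyset)$. \citet{charnes} showed that, among efficient vectors, $\bphi$ minimizes
\begin{equation}\label{eq:loss}
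L(\bx)=\sum_{\emptyset\neq S\subsetneq[n]}w_S\,\bigl(\bx(S)-v(S)+v(\emptyset)\bigr)^2,
\qquad
w_S=\frac{1}{\binom{n}{|S|}\,|S|\,(n-|S|)}.
\end{equation}
This is the objective written $\|\mathbf{Z}\bx-\mathbf{y}\|_2^2$ by \citet{mw}. Kernel SHAP \citep{lundberg} minimizes a random subsample of the sum. So does Musco and Witter's Leverage SHAP, which samples complementary pairs of sets without replacement and spreads its budget evenly over the set sizes. We recall it in Section~\ref{sec:algorithm}.

\subsection{Our Contributions}

We give a new proof of Theorem 1.1 of \citet{mw}, in the following explicit form.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\epsilon>0$, $0<\delta<1$, and
\[
m\ \ge\ 16\,n\ln\frac{2n}{\delta}+\frac{64\,n}{\epsilon\delta}.
\]
For every $v$, Leverage SHAP with budget $m$ takes, in expectation, at most $m$ evaluations of $v$ and $O(mn^2)$ further time. Its output $\tilde\bphi$ is efficient and, with probability at least $1-\delta$,
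\[
L(\tilde\bphi)\le(1+\epsilon)\,L(\bphi).
\]
\end{theorem}

As in any subsampled regression, the error is $\bG^{-1}\bg$, where $\bG$ is the sampled Gram matrix and $\bg$ is the sampled correlation between the rows and the optimal residual. A variance calculation bounds $\bg$. The difficulty is to show that $\bG$ has no small eigenvalue. The original proof imports the matrix Bernstein inequality for this, and with it Lieb's concavity theorem.

We instead follow a single vector $\bx_t$ as it is repeatedly projected orthogonally to random sampled rows. Given the sample, its mean is $e^{-t\bG}\bx_0$. Averaged over the sample, its squared length obeys a scalar differential inequality. Jensen's inequality connects the two facts and gives the eigenvalue bound (Lemma~\ref{lem:spectral}). It does not matter that the projections fail to commute, because we never reorder them.

The supporting algebra is also shorter. We start from a closed form for $\bphi$, read directly from Equation~\ref{eq:shapley}, and merge each complementary pair into one row. This removes the entrywise computation of $\mathbf{Z}^\top\mathbf{Z}$, the pseudoinverses, and the block versions of the sampling lemmas. Every lemma we use is proved here, and the result of \citet{charnes} follows along the way.

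\subsection{Related Work}

\paragraph{Shapley Value Estimation.}
The algorithm and its guarantee are due to \citet{mw}. \citet{chen} extend the analysis to a family of estimators that includes Kernel SHAP, again with the tools of randomized linear algebra. \citet{liu} take a statistical approach that recovers the guarantee up to a further logarithmic factor. Our two algebraic shortcuts use known facts. The closed form in Lemma~\ref{lem:formula} appears, in matrix notation, in both \citet{mw} and \citet{chen}. That paired sampling leaves one row per pair, with the odd part of the game as its target, was shown by \citet{odd}.

\paragraph{Leverage Scores.}
The reduction of subsampled regression to an eigenvalue bound and a variance bound is standard \citep{sarlos,dmms}, and we keep it. The eigenvalue bound has been proved by the noncommutative Khintchine inequality \citep{rudelson}, the Golden--Thompson inequality \citep{aw,oliveira}, Lieb's theorem \citep{tropp}, and exchangeable pairs with a mean value trace inequality \citep{mackey}. In particular, the \emph{statement} of Lemma~\ref{lem:spectral} is not new: the matrix Chernoff bound gives it with $1/2$ in place of $1/4$. Our contribution is its proof, which we have not seen elsewhere.

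\paragraph{Randomized Kaczmarz.}
The projection process is a continuous-time version of the method of \citet{sv}, whose analysis contains the formula for the decay of the squared length. For the evolution of the mean, see \citet{gr} and \citet{steinerberger}; the latter uses it to show that the smallest singular value limits the speed of convergence. For graphs, the version with Poisson clocks is the averaging process \citep{al}. These works deduce the behavior of the process from the spectrum of a given matrix, and we argue in the opposite direction. Comparing an experiment with and without one sample point is also a familiar device. For example, \citet{mr} use leave-one-out arguments to analyze ridge regression without matrix concentration.

\section{Background and Notation}

\paragraph{Notation.}
For $S\subseteq[n]$, write $s=|S|$, $\bar S=[n]\setminus S$, and $\one_S$ for the indicator vector, with $\one=\one_{[n]}$. The sum $\sum_S$ runs over $\emptyset\ne S\subsetneq[n]$, and $\|\cdot\|$ is the Euclidean norm. Let $H=\{\bx\in\R^n:\langle\bx,\one\rangle=0\}$. The centered indicators $\bz_S=\one_S-\frac sn\one$ lie in $H$ and satisfy
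\begin{equation}\label{eq:z}
\bz_{\bar S}=-\bz_S,\qquad
\|\bz_S\|^2=\frac{s(n-s)}n,\qquad
\langle\bz_S,\bx\rangle=\bx(S)\quad\text{for }\bx\in H.
\end{equation}

\paragraph{Preliminaries.}
By Equation~\ref{eq:shapley}, the map $u\mapsto\bphi(u)$ is linear, sends constant functions to $\mathbf 0$, and sends the additive function $S\mapsto\bx(S)$ to $\bx$. We need one more fact about it.

\begin{lemma}[Closed Form]\label{lem:formula}
For every $u:2^{[n]}\to\R$,
\[
\bphi(u)=\frac{u([n])-u(\emptyset)}{n}\,\one+n\sum_S w_S\,u(S)\,\bz_S.
\]
\end{lemma}

\begin{proof}
The coefficient of $u(S)$ in $\phi_i(u)$ is $\frac1n\binom{n-1}{s-1}^{-1}$ if $i\in S$, and $-\frac1n\binom{n-1}{s}^{-1}$ if $i\notin S$. For $S=[n]$ and $S=\emptyset$ this is $1/n$ and $-1/n$, respectively. For any other $S$ it is $(n-s)w_S$ if $i\in S$ and $-s\,w_S$ if $i\notin S$, which is the $i$th entry of $nw_S\bz_S$.
\end{proof}

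In particular $\bphi$ is efficient, so the efficient vectors are exactly the vectors $\bphi+\bx$ with $\bx\in H$.

\section{Leverage SHAP}

We first rewrite the objective with one row per complementary pair, and then describe the algorithm in the same terms.

\subsection{Analytical Form of the Objective}

Let $r(S)=v(S)-v(\emptyset)-\bphi(S)$ be the residual, so that $L(\bphi+\bx)=\sum_Sw_S(\bx(S)-r(S))^2$. Index the unordered pairs $\{S,\bar S\}$ of nonempty sets by $j$, and fix one member $S$ of each pair. Let $L_j$ be the sum of the two terms of $L$ that belong to pair $j$, and define
\[
\ba_j=\sqrt{2nw_S}\;\bz_S\in H,
\qquad
b_j=\sqrt{nw_S/2}\;\bigl(r(S)-r(\bar S)\bigr).
\]
By Equation~\ref{eq:z}, $\|\ba_j\|^2=2\binom ns^{-1}$. For $\bx\in H$ we have $\bx(\bar S)=-\bx(S)$. Since also $w_{\bar S}=w_S$, expanding the two squares gives
\begin{equation}\label{eq:pair}
\begin{aligned}
n\bigl(L_j(\bphi+\bx)-L_j(\bphi)\bigr)
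&=2nw_S\,\bx(S)^2-2nw_S\,\bx(S)\bigl(r(S)-r(\bar S)\bigr)\\
&=\langle\ba_j,\bx\rangle^2-2b_j\langle\ba_j,\bx\rangle.
\end{aligned}
\end{equation}

\begin{lemma}[Paired Rows]\label{lem:rows}
For all $\bx\in H$,
\[
\sum_j\langle\ba_j,\bx\rangle^2=\|\bx\|^2,
\qquad
\sum_jb_j\ba_j=\mathbf 0,
\qquad
\sum_jb_j^2\le nL(\bphi).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:formula} with $u(S)=\bx(S)$ reads $\bx=n\sum_Sw_S\,\bx(S)\,\bz_S$. Taking the inner product with $\bx$ gives $\|\bx\|^2=n\sum_Sw_S\,\bx(S)^2=\sum_j\langle\ba_j,\bx\rangle^2$. Next, $\bphi(r)=\bphi-\bphi=\mathbf 0$ and $r([n])=r(\emptyset)=0$, so Lemma~\ref{lem:formula} with $u=r$ reads $\mathbf 0=n\sum_Sw_S\,r(S)\,\bz_S=\sum_jb_j\ba_j$. For the last claim, sum $b_j^2\le nw_S\bigl(r(S)^2+r(\bar S)^2\bigr)$ over the pairs.
\end{proof}

Summing Equation~\ref{eq:pair} over $j$ now shows that
\begin{equation}\label{eq:excess}
L(\bphi+\bx)=L(\bphi)+\frac1n\|\bx\|^2\qquad\text{for all }\bx\in H.
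\end{equation}
Thus $\bphi$ is the unique efficient minimizer of $L$, and our task is to bound $\|\tilde\bphi-\bphi\|$.

\subsection{The Algorithm}\label{sec:algorithm}

Given a budget $m$, Leverage SHAP \citep[Algorithm 1]{mw} does the following.
\begin{enumerate}
\item Choose $c>0$ so that
\begin{equation}\label{eq:budget}
\min(m,2^n)-2=\sum_{s=1}^{n-1}\min\left(\binom ns,\,2c\right).
\end{equation}
\item Sample each pair $j=\{S,\bar S\}$ independently with probability
\[
p_j=\min\Bigl(1,\,2c\tbinom ns^{-1}\Bigr)=\min\bigl(1,\,c\|\ba_j\|^2\bigr).
\]
Set $\omega_j=1/p_j$ if pair $j$ is sampled, and $\omega_j=0$ otherwise.
\item Evaluate $v$ on $\emptyset$, on $[n]$, and on both sets of every sampled pair. Return an efficient vector $\tilde\bphi$ that minimizes $\sum_j\omega_jL_j$ among efficient vectors.
\end{enumerate}
The rule for breaking ties in Step 3 will not matter. By Equation~\ref{eq:budget}, the expected number of evaluations is $\min(m,2^n)$. The routine accounting of the running time is in Appendix~\ref{app:time}.

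\section{Theoretical Guarantees}

We begin with the eigenvalue bound, which uses nothing specific to Shapley values.

\begin{lemma}[Smallest Eigenvalue]\label{lem:spectral}
Let $\ba_1,\dots,\ba_N$ be nonzero vectors in a $d$-dimensional Euclidean space, with $\sum_j\langle\ba_j,\bx\rangle^2=\|\bx\|^2$ for all $\bx$ in that space. Let $c>0$, and sample each $j$ independently with probability $p_j=\min(1,c\|\ba_j\|^2)$. Put $\omega_j=1/p_j$ if $j$ is sampled and $\omega_j=0$ otherwise. Then $\bG=\sum_j\omega_j\ba_j\ba_j^\top$, as an operator on that space, satisfies
\[
\Pr\bigl(\lambda_{\min}(\bG)\le\tfrac14\bigr)\le d\,e^{-c/8}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Give every index $j$, sampled or not, a Poisson clock of rate $\|\ba_j\|^2/p_j$. The clocks are independent of each other and of $\bomega=(\omega_j)_j$. Start from a fixed unit vector $\bx_0$. Whenever the clock of a \emph{sampled} index $j$ rings, apply the projection
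\[
\bx\ \leftarrow\ \bx-\frac{\langle\ba_j,\bx\rangle}{\|\ba_j\|^2}\,\ba_j,
\]
which lowers $\|\bx\|^2$ by $\langle\ba_j,\bx\rangle^2/\|\ba_j\|^2$. Let $\bx_t$ be the vector at time $t$. Given $\bomega$, projection $j$ occurs at rate $\omega_j\|\ba_j\|^2$. Multiplying rates by increments,\footnote{In detail, condition on $\bomega$ and on the past. During a further time $\tau$, the probability that projection $j$ occurs once and no other occurs is $\omega_j\|\ba_j\|^2\tau+O(\tau^2)$, and the probability of two or more projections is $O(\tau^2)$. The errors are uniform, since $\|\bx_t\|\le1$ and $\bomega$ takes finitely many values.}
\begin{equation}\label{eq:odes}
\frac{d}{dt}\E[\bx_t\mid\bomega]=-\bG\,\E[\bx_t\mid\bomega],
\qquad
\frac{d}{dt}\E\|\bx_t\|^2=-\sum_j\E\bigl[\omega_j\langle\ba_j,\bx_t\rangle^2\bigr].
\end{equation}

If $\omega_j$ were independent of $\bx_t$, we could replace it by its mean, which is $1$. We claim that this is nearly correct: for fixed $j$ and $t$, the variable $F=\langle\ba_j,\bx_t\rangle^2$ satisfies
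\begin{equation}\label{eq:key}
\E[\omega_jF]\ \ge\ e^{-t/c}\,\E[F].
\end{equation}
This is clear if $p_j=1$. Otherwise, clock $j$ has rate exactly $1/c$. Let $F^+$ and $F^-$ be the values of $F$ when $j$ is forced into and out of the sample, with the clocks and all other choices unchanged. Both are independent of $\omega_j$, so
\[
\E[\omega_jF]=\E[F^+],\qquad \E[F]=p_j\,\E[F^+]+(1-p_j)\,\E[F^-].
\]
If clock $j$ is silent during $[0,t]$, then $F^+=F^-$. This event has probability $e^{-t/c}$, and it is independent of $F^-$, which ignores clock $j$. Since $F^+\ge0$, we get $\E[F^+]\ge e^{-t/c}\,\E[F^-]$. Hence $\E[F]\le e^{t/c}\,\E[F^+]$, which is Equation~\ref{eq:key}.

Summing Equation~\ref{eq:key} over $j$ and using $\sum_j\langle\ba_j,\bx_t\rangle^2=\|\bx_t\|^2$, we obtain
\[
\frac{d}{dt}\E\|\bx_t\|^2\le-e^{-t/c}\,\E\|\bx_t\|^2.
\]
Integrating up to time $t=c$ gives $\E\|\bx_c\|^2\le e^{-(1-1/e)c}\le e^{-5c/8}$. On the other hand, the first part of Equation~\ref{eq:odes} gives $\E[\bx_c\mid\bomega]=e^{-c\bG}\bx_0$. By Jensen's inequality, $\E\|e^{-c\bG}\bx_0\|^2\le e^{-5c/8}$. Summing over $\bx_0$ in a fixed orthonormal basis,
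\[
\E\,e^{-2c\lambda_{\min}(\bG)}\ \le\ \E\operatorname{tr}e^{-2c\bG}\ \le\ d\,e^{-5c/8}.
\]
By Markov's inequality, $\Pr(\lambda_{\min}(\bG)\le\frac14)\le e^{c/2}\cdot d\,e^{-5c/8}=d\,e^{-c/8}$.
\end{proof}

The theorem now follows from one variance calculation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Section~\ref{sec:algorithm} and Appendix~\ref{app:time} cover efficiency and cost, so it remains to bound the error. If $m\ge2^n$, then every $p_j$ equals $1$, and $\tilde\bphi=\bphi$ by Equation~\ref{eq:excess}. Otherwise, Equation~\ref{eq:budget} and $m\ge2n$ give
\[
c\ \ge\ \frac{m-2}{2(n-1)}\ \ge\ \frac m{2n}\ \ge\ 8\ln\frac{2n}\delta+\frac{32}{\epsilon\delta}.
\]
Let $\bG=\sum_j\omega_j\ba_j\ba_j^\top$, acting on $H$, and let $\bg=\sum_j\omega_jb_j\ba_j\in H$. By Equation~\ref{eq:pair}, the vector $\tilde\bphi-\bphi$ minimizes $\langle\bx,\bG\bx\rangle-2\langle\bg,\bx\rangle$ over $H$. Therefore
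\[
\bG(\tilde\bphi-\bphi)=\bg.
\]
By Lemmas~\ref{lem:rows} and~\ref{lem:spectral}, $\lambda_{\min}(\bG)>1/4$ except with probability at most $ne^{-c/8}\le\delta/2$. By Lemma~\ref{lem:rows}, $\E[\bg]=\mathbf 0$. The $\omega_j$ are independent with variances $1/p_j-1$, so
\[
\E\|\bg\|^2=\sum_{j:\,p_j<1}\Bigl(\frac1{p_j}-1\Bigr)b_j^2\,\|\ba_j\|^2\ \le\ \frac1c\sum_jb_j^2\ \le\ \frac{nL(\bphi)}c.
\]
By Markov's inequality, $16\|\bg\|^2\le\epsilon nL(\bphi)$ except with probability at most $16/(c\epsilon)\le\delta/2$. (If $L(\bphi)=0$, then $\bg=\mathbf 0$ always.) When both events hold,
\[
\|\tilde\bphi-\bphi\|^2\le16\|\bg\|^2\le\epsilon nL(\bphi),
\]
and Equation~\ref{eq:excess} gives $L(\tilde\bphi)\le(1+\epsilon)L(\bphi)$.
\end{proof}

\section{Conclusion}

The Leverage SHAP guarantee follows from one formula for Shapley values, one variance calculation, and the fact that a row has no effect on the Kaczmarz iteration before its clock rings. Since Lemma~\ref{lem:spectral} holds for arbitrary isotropic vectors, it can also replace matrix concentration in the usual analysis of least squares with independent leverage score sampling. Like the original theorem, our result concerns independently sampled pairs. It does not address the variant with fixed counts per set size that Musco and Witter use in their main experiments.

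\appendix

\section{Efficiently Sampling Without Replacement}\label{app:time}

For completeness, we verify the running time. The sampling scheme is that of \citet{mw}. As in their analysis, arithmetic operations and draws from uniform and binomial distributions have unit cost, and the bound holds in expectation.

\begin{lemma}[Time Complexity]
For $m\ge2n$, Leverage SHAP takes $O(mn^2)$ expected time beyond its evaluations of $v$.
\end{lemma}

\begin{proof}
Tabulate the binomial coefficients in $O(n^2)$ time. The right side of Equation~\ref{eq:budget} is continuous, nondecreasing, and piecewise linear in $c$, with fewer than $n$ breakpoints. Step 1 therefore takes $O(n^2)$ time: search for the correct piece and solve a linear equation.

For Step 2, represent each pair by its smaller set or, if the sizes are equal, by the set containing player $n$. There are $N_s=\binom ns$ representatives of size $s<n/2$, and $N_s=\binom{n-1}{s-1}$ of size $s=n/2$. All representatives of one size have the same sampling probability $p$. For each size, draw $k\sim\operatorname{Binomial}(N_s,p)$ and then a uniformly random set of $k$ ranks from $\{0,\dots,N_s-1\}$. Any given set of $k$ ranks arises with probability $p^k(1-p)^{N_s-k}$, exactly as under independent sampling.

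The ranks come from the first $k$ steps of a Fisher--Yates shuffle. Storing only the displaced entries, in a binary trie, makes each step cost $O(n)$. One scan over the players turns a rank into a set: with $q$ players left and $\ell\ge1$ still to be chosen, take the current player if the rank is below $\binom{q-1}{\ell-1}$, and otherwise subtract this number from the rank. When $s=n/2$, the scan chooses $s-1$ players from $[n-1]$, and we add player $n$.

If $m'$ sets are sampled, Step 2 thus takes $O(m'n+n)$ time. Step 3 is a least squares problem with $m'$ rows and $n-1$ free variables, which takes $O(m'n^2+n^3)$ time. Since $\E[m']\le m$ and $n\le m$, the expected total is $O(mn^2)$.
\end{proof}

\end{document}
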